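\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\rar}{\rightarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\gr}{\mathrm{Ground}_{\mathbf c}}
\newcommand{\rv}{\mathrm{RV}}
\newcommand{\act}{\mathit{act}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\One}{\mathit{One}}
\newcommand{\Many}{\mathit{Many}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\proofof}[1]{\medskip\noindent{\it Proof of Proposition~\ref{#1}.}}

\title{Erasable Formulas and Grounding\\ in Safe Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lifschitz and Palla proved that, in the absence of function symbols,
grounding preserves the stable models of a safe first-order sentence. In the
same language we replace safety by a weaker condition, erasability, and show
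that this condition is exact: a sentence is erasable iff grounding preserves
stable models whenever the sentence is combined with a set, finite or
infinite, of safe sentences. For universal sentences finite sets suffice.
Erasability is undecidable, but every erasable sentence can be converted in
polynomial time into a strongly equivalent member of a decidable class of
erasable sentences. That class includes all safe sentences, and also a rule
that no safe sentence can replace in all safe contexts, even with the help of
auxiliary symbols.
\end{abstract}

\section{Introduction}

In the general theory of stable models \cite{fll11}, a rule is a first-order
sentence, and its stable models can have any universe. An answer set solver,
on the other hand, works with the ground instances of the rule. These two
views do not always agree. For instance, the rule
$$p(x)\leftarrow \no\no p(x)$$
stands for the sentence
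\begin{equation}\label{choice}
\forall x(\neg\neg p(x)\rar p(x)),
\end{equation}
and every interpretation of $p$ is a stable model of it. But after $x$ is
instantiated with object constants, $p$ can hold in a stable model only for
the values of those constants.

Lee, Lifschitz and Palla \cite{llp23}, building on \cite{llp08} and
\cite{cpv09}, showed that there is no such disagreement for \emph{safe}
sentences without function symbols. According to their Proposition~3, if $F$
is safe and $\bc$ is a nonempty finite set of object constants that includes
those of $F$, then $F$ has the same stable models as its grounding over~$\bc$.

Safety is not necessary for this conclusion. In the rule
$$p(x)\,;\,p(y)\leftarrow \no\no p(x),\ \no\no p(y),\ x\neq y$$
neither variable occurs in a positive literal of the body, and the
corresponding sentence
\begin{equation}\label{pair}
\forall xy(\neg\neg p(x)\land\neg\neg p(y)\land x\neq y\rar p(x)\lor p(y))
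\end{equation}
is not safe. We will see that it can nevertheless be grounded, alone or
together with any safe rules.

In this paper we determine which sentences behave in this way. As in
\cite{llp23}, there are no function constants of positive arity, and stable
models need not be Herbrand. We call a sentence \emph{erasable} if, roughly
speaking, it tolerates the removal of \emph{one} unnamed element, first from
the predicates and then from the universe. Safe sentences are erasable
(Proposition~\ref{prop-incl}), and grounding preserves the stable models of
every set of erasable sentences (Proposition~\ref{prop-ground}). Conversely,
a sentence that can be grounded together with every safe normal program,
possibly infinite, is erasable (Proposition~\ref{prop-exact}). Thus the
hypothesis of our grounding theorem cannot be weakened further, as long as
sentences are allowed to be combined with ordinary safe rules.

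Erasability is a semantic condition, but it has a decidable counterpart, local
safety. We define a polynomial-time translation $N$ into locally safe
sentences such that $F$ is erasable iff it is strongly equivalent to $N(F)$
(Proposition~\ref{prop-normal}). If only finite contexts and finite groundings
are allowed, as in \cite{llp23}, locally safe sentences are still complete:
$F$ can be grounded in all finite safe contexts iff $N(F)$ can replace it in
all of them (Proposition~\ref{prop-finite}).

Safe sentences are not complete in this sense. Up to strong equivalence, they
are the erasable sentences that tolerate the removal of \emph{any set} of
unnamed elements (Proposition~\ref{prop-safe}), and none of them can
replace~(\ref{pair}) in all contexts (Proposition~\ref{prop-sep}). Finally,
although erasability is undecidable in general, it is decidable for universal
sentences, and there it coincides with groundability in all finite safe
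contexts (Proposition~\ref{prop-dec} and Corollary~\ref{cor-univ}).

\section{Review: Stable Models and Safety}\label{sec:review}

Formulas are built from atoms and equalities using
$\bot,\land,\lor,\rar,\forall,\exists$, and terms are variables or object
constants. We write $\neg F$ for $F\rar\bot$ and $\top$ for $\neg\bot$. Empty
conjunctions and disjunctions are $\top$ and $\bot$. The set of object
constants of a formula $F$, or of a set $\Gamma$ of formulas, is denoted by
$c(F)$, or $c(\Gamma)$.

We write an interpretation as $(U,T)$. Here $U$ is a nonempty universe, given
together with values of the object constants, and $T$ is the set of true
\emph{atoms over} $U$, that is, expressions $p(e_1,\dots,e_n)$ with
$e_1,\dots,e_n\in U$. For $C\subseteq U$, by $T|C$ we denote the set of the
members of $T$ all of whose arguments belong to $C$. For $d\in U$, $T-d$
stands for $T|(U\setminus\{d\})$. When we pass to a smaller or larger universe,
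object constants keep their values.

An \emph{HT-interpretation} is a triple $(U,H,T)$ where $(U,T)$ is an
interpretation and $H\subseteq T$. It is \emph{finite} if $U$ is. Under an
assignment of elements of $U$ to variables, it gives each formula $F$ a
\emph{value} $v(F)\in\{0,\frac12,1\}$:
\begin{itemize}
\item an atom has value $1$ if it is in $H$, $\frac12$ if it is in
$T\setminus H$, and $0$ otherwise;
\item an equality has value $1$ if it is true and $0$ otherwise;
$v(\bot)=0$;
\item $\land$ and $\forall$ are evaluated as minimum, $\lor$ and $\exists$ as
maximum;
\item $v(F\rar G)$ is $1$ if $v(F)\le v(G)$, and $v(G)$ otherwise.
\end{itemize}
We write $(U,H,T)\models F$ if $v(F)=1$. By induction, $v(F)>0$ iff $(U,T)$
satisfies $F$ classically, and the value $\frac12$ does not occur when $H=T$.

An interpretation $(U,T)$ is a \emph{stable model} of a set $\Gamma$ of
sentences if it satisfies $\Gamma$ and there is no $H\subsetneq T$ such that
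$(U,H,T)\models\Gamma$. This is the definition used in quantified equilibrium
logic \cite{pv08}. For a single sentence $F$, in the signature of $F$, it
describes the models of $\mathrm{SM}[F]$ \cite{fll11}. Stable models of two
sets of sentences are always compared in a common signature. Two sentences are
\emph{strongly equivalent} if they have the same value in every
HT-interpretation \cite{lpv07}.

By $F^-$ we denote $F$ with all quantifiers deleted. If the quantifiers of a
sentence $F$ bind distinct variables then the usual prenex form of $F$ has the
matrix $F^-$, and it is strongly equivalent to $F$ \cite{lp07}. An occurrence
in a formula is \emph{positive} if it lies in the antecedents of an even number
of implications, \emph{negative} if that number is odd, and \emph{strictly
positive} if it is zero. In the prenex form, the quantifiers that occurred
negatively are replaced by their duals.

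The remaining definitions of this section follow \cite{llp23}. The set $\rv(G)$
of the variables \emph{restricted} in a quantifier-free formula $G$ is empty if
$G$ is $\bot$, an implication, or an equality between variables. For other
atomic formulas it consists of all their variables. Furthermore,
$$\rv(G\land G')=\rv(G)\cup\rv(G'),\qquad \rv(G\lor G')=\rv(G)\cap\rv(G').$$
A variable $x$ is \emph{positively (negatively) weakly restricted} in $G$ if,
after all atomic parts in which $x$ is restricted are replaced by $\bot$, the
formula can be simplified to $\top$ (respectively, $\bot$). The simplifications
allowed are these: $\top\land K$, $K\land\top$, $\bot\lor K$, $K\lor\bot$ and
$\top\rar K$ become $K$; $\bot\land K$ and $K\land\bot$ become $\bot$;
$\top\lor K$, $K\lor\top$, $\bot\rar K$ and $K\rar\top$ become $\top$. They
do not change values.

Consider a prenex sentence
\begin{equation}\label{prenex}
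Q_1x_1\cdots Q_nx_nM
\end{equation}
with distinct $x_1,\dots,x_n$ and quantifier-free $M$. It is \emph{semi-safe}
if each strictly positive occurrence of a variable in $M$ lies in an
implication whose antecedent restricts that variable. We will call it
\emph{weakly restricted} if each occurrence of each $x_i$ in $M$ lies in a
\emph{witness} for $x_i$. For $Q_i=\forall$, a witness is a positive subformula
of $M$ in which $x_i$ is positively weakly restricted, or a negative one in
which it is negatively weakly restricted. For $Q_i=\exists$, the words
``positively'' and ``negatively'' are exchanged. A sentence is \emph{safe} if
it is both semi-safe and weakly restricted.

A \emph{safe normal program} is a set, possibly infinite, of universal closures
of equality-free formulas $L_1\land\dots\land L_k\rar A$ ($k\ge0$), where the
$L_i$ are literals, $A$ is an atom, and each variable occurs in a
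positive~$L_i$. All members of such a program are safe.

\section{Erasable Sentences}\label{sec:erasable}

In the following definitions $F$ is a sentence, and interpretations are of the
signature of $F$. An element of $U$ is \emph{named} if it is the value of a
member of $c(F)$. It is \emph{idle} if it is unnamed and occurs in no member
of~$T$.

We say that $F$ is \emph{erasable} if it satisfies two conditions:
\begin{description}
\item[(E1)] if $(U,T)\models F$ and $d\in U$ is unnamed then
$(U,T-d,T)\models F$;
\item[(E2)] if $d$ is idle in $(U,H,T)$ and $U\neq\{d\}$ then
$$(U,H,T)\models F\quad\hbox{iff}\quad(U\setminus\{d\},H,T)\models F.$$
\end{description}
If these conditions hold for all finite $U$ then $F$ is \emph{finitely
erasable}. Neither condition implies the other. Sentence~(\ref{choice})
satisfies only (E2), and $\forall x(\neg p(x)\rar q)$ satisfies only (E1).

A sufficient condition for erasability can be stated in terms of the matrix
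alone. We say that~(\ref{prenex}) is \emph{locally safe} if the following hold
for all assignments~$s$:
\begin{description}
\item[(L1)] if $(U,T)\models M$ under $s$, and $d\in U$ is unnamed, then
$(U,T-d,T)\models M$ under~$s$;
\item[(L2)] if $d$ is idle in $(U,H,T)$ then changing $s(x_i)$ to $d$ does not
decrease the value of $M$ when $Q_i$ is $\forall$, and does not increase it
when $Q_i$ is $\exists$.
\end{description}

For instance, (\ref{pair}) is locally safe. Its antecedent has value $0$ unless
$x$ and $y$ are distinct elements with $p(x),p(y)\in T$. In that case one of
the two differs from $d$, so that the consequent has value $1$ in $(U,T-d,T)$.
This proves (L1). Condition (L2) holds because the matrix has value $1$ when
$x$ or $y$ is idle. Another locally safe sentence that is not semi-safe is
$$\forall xy(q(x)\land x=y\rar p(y)).$$

\begin{proposition}\label{prop-incl}
Every safe sentence is locally safe, and every locally safe sentence is
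erasable.
\end{proposition}

The next two lemmas are semantic versions of arguments from
\cite[Lemmas 2, 3, 7 and 8]{llp23}.

\begin{lemma}\label{lem-semi}
Let $F$ be a semi-safe sentence with the matrix $M$, and let $C\subseteq U$
contain all named elements. Under any assignment, if $(U,T)\models M$ then
$(U,T|C,T)\models M$. Consequently, if $(U,T)\models F$ then
$(U,T|C,T)\models F$.
\end{lemma}

\begin{proof}
Fix an assignment $s$, and compute values in $(U,T|C,T)$. It is immediate by
induction that, for any subformula $G$ of $M$,
\begin{equation}\label{rvc}
\hbox{if $v(G)=1$ then $s$ maps $\rv(G)$ into $C$.}
\end{equation}
For a subformula $K$, let $X(K)$ be the set of the variables that have a
strictly positive occurrence in $K$ not lying in any implication within $K$
whose antecedent restricts them. We show by induction that if
$(U,T)\models K$ and $s$ maps $X(K)$ into $C$ then $v(K)=1$. Atomic formulas,
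conjunctions and disjunctions are clear. Let $K$ be $G\rar G'$. If $v(G)=0$
there is nothing to prove. Otherwise $(U,T)\models G'$, so that
$v(G')\ge\frac12$, and only the case $v(G)=1$ remains. Since
$X(G')\subseteq X(K)\cup\rv(G)$, in that case $v(G')=1$ by (\ref{rvc}) and the
induction hypothesis.

The first assertion follows because $X(M)=\emptyset$. The second follows from
the first by the monotonicity of quantifiers.\qed
\end{proof}

\begin{lemma}\label{lem-weak}
Every weakly restricted sentence satisfies {\rm(L2)}.
\end{lemma}

\begin{proof}
Let $v$ and $v'$ be the values before and after $s(x_i)$ is changed to an idle
element. If $x_i$ is restricted in an atomic formula $A$ then $v'(A)=0$. Hence
$v'(K)=1$ if $x_i$ is positively weakly restricted in $K$, and $v'(K)=0$ if it
is negatively weakly restricted.

Let $Q_i$ be $\forall$. Consider the subformulas $K$ of $M$ such that each
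occurrence of $x_i$ in $K$ lies in a witness contained in $K$. We claim that
$v(K)\le v'(K)$ if $K$ is positive in $M$, and $v(K)\ge v'(K)$ if it is
negative. This is clear if $K$ is a witness or does not contain $x_i$.
Otherwise the induction hypothesis applies to the immediate subformulas of
$K$. It remains to note that $\land$ and $\lor$ are monotone, and that $\rar$
is antitone in its first argument and monotone in the second. Now take $K=M$.
For $\exists$, reverse the inequalities.\qed
\end{proof}

\proofof{prop-incl}
The first claim follows from Lemma~\ref{lem-semi}, with $C=U\setminus\{d\}$,
and Lemma~\ref{lem-weak}. Assume now that (\ref{prenex}) is locally safe.
Condition (E1) follows from (L1) by the monotonicity of quantifiers. To prove
(E2), let $d$ be idle, $U\ne\{d\}$, and let $F_i$ stand for
$Q_{i+1}x_{i+1}\cdots Q_nx_nM$. Since minimum and maximum are monotone, what
(L2) says about $x_i$ is true also with $F_i$ in place of $M$. Consequently the
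value of $Q_ix_iF_i$ in $(U,H,T)$ does not change if $d$ is excluded from the
range of~$x_i$. It follows by downward induction on $i$ that, under assignments
avoiding $d$, $F_i$ has the same value in $(U,H,T)$ and in
$(U\setminus\{d\},H,T)$. For $i=0$ we get (E2).\qed

\section{Grounding}\label{sec:ground}

For a sentence $F$, not necessarily prenex, and a nonempty set $\bc$ of object
constants, $\gr[F]$ is obtained from $F$ by recursively replacing
$\forall xG(x)$ with $\bigwedge_{c\in\bc}G(c)$ and $\exists xG(x)$ with
$\bigvee_{c\in\bc}G(c)$. If $\bc$ is infinite then the result is an infinitary
formula, as in \cite{tru12}, and its conjunctions and disjunctions are again
evaluated as minimum and maximum. Sets of sentences are grounded member by
member.

\begin{proposition}\label{prop-ground}
If $\Gamma$ is a set of erasable sentences and $\bc$ is a nonempty superset of
$c(\Gamma)$ then $\Gamma$ and $\gr[\Gamma]$ have the same stable models.
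\end{proposition}

Proposition~3 of \cite{llp23} is the case when $\bc$ is finite and $\Gamma$
consists of one safe sentence.

\begin{lemma}\label{lem-pad}
Let $C$ be a nonempty subset of $U$ such that all elements of $U\setminus C$
are idle in $(U,H,T)$. If $F$ satisfies {\rm(E2)} then it has the same value in
$(U,H,T)$ and in $(C,H,T)$. For finite $U$ it is enough to assume {\rm(E2)} for
finite universes.
\end{lemma}

\begin{proof}
By (E2), applied to $(U,H,T)$ and to $(U,T,T)$, removing one idle element
preserves the value of $F$. This settles the case when $U\setminus C$ is
finite. Otherwise, let $k$ be the quantifier depth of $F$, and let $U'$ consist
of $C$ and $k$ other elements of $U$. View $(U,H,T)$ and $(U',H,T)$ as
classical structures with two relations for each predicate constant. The
conditions $v(F)=1$ and $v(F)>0$ are expressed by first-order sentences of
quantifier depth $k$. The two structures agree on such sentences: in the
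$k$-round Ehrenfeucht--Fra\"{\i}ss\'e game, one can answer an element of $C$
with itself, and an element outside $C$ with an element outside $C$, respecting
equalities. So $U$ can be replaced by $U'$, and $U'\setminus C$ is finite.\qed
\end{proof}

\begin{lemma}\label{lem-gr}
Let $\bc$ be a nonempty superset of $c(\Gamma)$, and let $C\subseteq U$ be the
set of values of its members. For each $F\in\Gamma$, the value of $\gr[F]$ in
$(U,H,T)$ equals the value of $F$ in $(C,H|C,T|C)$. If $(U,T)$ is a stable
model of $\gr[\Gamma]$ then $T=T|C$.
\end{lemma}

\begin{proof}
The first assertion is verified by induction on $F$. It shows that the members
of $\gr[\Gamma]$ have the same values in $(U,T|C,T)$ as in $(U,T,T)$, which
implies the second.\qed
\end{proof}

\proofof{prop-ground}
Take an interpretation $(U,T)$, and let $C$ be the set of values of the members
of $\bc$. Case~1: some $d\notin C$ occurs in $T$. By Lemma~\ref{lem-gr},
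$(U,T)$ is not a stable model of $\gr[\Gamma]$. It is not a stable model of
$\Gamma$ either, because $T-d\subsetneq T$, and by (E1), $(U,T)\models\Gamma$
implies $(U,T-d,T)\models\Gamma$. Case~2: $T=T|C$. By Lemmas~\ref{lem-pad}
and~\ref{lem-gr}, for every $H\subseteq T$ and $F\in\Gamma$, the formulas $F$
and $\gr[F]$ have the same value in $(U,H,T)$. Hence $(U,T)$ is a stable model
of both sets or of neither.\qed

\medskip
Two other theorems of \cite{llp23} extend to erasable sentences $F$ in the same
way. By (E1), only named elements occur in the atoms of a stable model of $F$;
this is the small predicate property. By Lemma~\ref{lem-pad}, enlarging $U$
has no effect on whether $(U,T)$ is a stable model of~$F$.

We turn to the converse of Proposition~\ref{prop-ground}. A \emph{safe context}
is any set of safe sentences. It may contain object and predicate constants
that do not occur in $F$. We say that $F$ is \emph{groundable in} $\Gamma$ if
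$\{F\}\cup\Gamma$ and $\gr[\{F\}\cup\Gamma]$ have the same stable models for
every nonempty $\bc\supseteq c(F)\cup c(\Gamma)$. If $\Gamma$ is finite and
this is required for finite $\bc$ only, we say that $F$ is \emph{finitely
groundable in}~$\Gamma$.

\begin{proposition}\label{prop-exact}
For any sentence $F$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $F$ is erasable;
\item[(b)] $F$ is groundable in every safe context;
\item[(c)] $F$ is groundable in every safe normal program.
\end{enumerate}
Furthermore, if $F$ is finitely groundable in every finite safe normal program
then $F$ is finitely erasable.
\end{proposition}

\begin{corollary}
Among the classes of sentences that include all safe normal programs, the class
of erasable sentences is the largest for which
Proposition~\ref{prop-ground} is true.
\end{corollary}

The following lemma uses the construction from the proof of the theorem on
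strong equivalence in \cite{lpv01}.

\begin{lemma}\label{lem-ctx}
Let $G$ and $G'$ be sentences, possibly infinitary, with different values in
$(U,H,T)$, and let every element occurring in $T$ be the value of a member of
$\bc$. There is a variable-free normal program $\Pi$ with
$c(\Pi)\subseteq\bc$, finite if $T$ is finite, such that $(U,T)$ is a stable
model of exactly one of $\{G\}\cup\Pi$, $\{G'\}\cup\Pi$.
\end{lemma}

\begin{proof}
Write the members of $T$ as variable-free atoms using constants from $\bc$. If
one of the two values is $0$, take $\Pi=T$. Then $(U,T)$ is stable precisely
for the sentence with the nonzero value. Otherwise the values are $\frac12$ and
$1$, so that $H\ne T$. Take
$$\Pi=H\cup\{A\rar B: A,B\in T\setminus H\}.$$
Then $(U,T)\models\Pi$, and $H$ is the only proper subset $H'$ of $T$ with
$(U,H',T)\models\Pi$. Hence $(U,T)$ is stable precisely for the sentence with
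the value~$\frac12$.\qed
\end{proof}

\proofof{prop-exact}
By Propositions~\ref{prop-incl} and~\ref{prop-ground}, (a) implies (b), and
(c) is a special case of (b). Assume (c). In both parts of the proof, $d\in U$
is unnamed, and $\bc$ consists of $c(F)$ and a new constant $c_e$, with the
value $e$, for each $e\in U\setminus\{d\}$.

(E2) Let $d$ be idle in $(U,H,T)$, $U\ne\{d\}$. By Lemma~\ref{lem-gr}, the
value of $F$ in $(U\setminus\{d\},H,T)$ is the value of $\gr[F]$ in $(U,H,T)$.
If it differed from the value of $F$ in $(U,H,T)$ then Lemma~\ref{lem-ctx}
would give a program $\Pi=\gr[\Pi]$ in which $F$ is not groundable.

(E1) Let $(U,T)\models F$. We can assume that $U\neq\{d\}$, because by (E2) an
idle element can be added to $U$. Introduce a new unary predicate constant
$\dom$ and, for each predicate constant $p$ of $F$, a new predicate constant
$p'$ of the same arity. Let $\Pi$ be the safe normal program consisting of the
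atoms $\dom(c_e)$ for all $e\ne d$ and, for each $p$, the universal closures of
\begin{align}
p(\bx)&\rar\dom(x_j)\qquad(1\le j\le m),\label{r1}\\
\dom(x_1)\land\dots\land\dom(x_m)\land\neg p'(\bx)&\rar p(\bx),\label{r2}\\
\dom(x_1)\land\dots\land\dom(x_m)\land\neg p(\bx)&\rar p'(\bx),\label{r3}
\end{align}
where $m$ is the arity of $p$ and $\bx$ is $x_1,\dots,x_m$. Define
$$T^+=T\cup\{\dom(e):e\in U\}\cup\{p'(\be):p(\be)\notin T\}.$$
Then $(U,T^+)$ satisfies $\{F\}\cup\Pi$. Since $\dom(d)\in T^+$, by
Lemma~\ref{lem-gr} it is not a stable model of $\gr[\{F\}\cup\Pi]$. So by (c)
there exists $H\subsetneq T^+$ such that $(U,H,T^+)\models\{F\}\cup\Pi$.

The set $H$ contains $\dom(e)$ for all $e\ne d$. It does not contain $\dom(d)$,
since otherwise (\ref{r2}) and (\ref{r3}) would give $H=T^+$. By (\ref{r1}), it
follows that no member of $H\cap T$ contains $d$. By (\ref{r2}),
$T-d\subseteq H$. Thus $H\cap T=T-d$, and $(U,T-d,T)\models F$.

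For the last assertion, observe that if $U$ is finite then so are all the
programs $\Pi$ and sets $\bc$ used above.\qed

\section{Characterizing Erasable Sentences}\label{sec:normal}

The next theorem shows that nothing is lost, up to strong equivalence, when
erasability is replaced by local safety.

\begin{proposition}\label{prop-normal}
For any sentence $F$ one can construct, in polynomial time, a sentence $N(F)$
with the same object and predicate constants such that
\begin{enumerate}
\item[(a)] $N(F)$ is locally safe;
\item[(b)] $F$ is erasable iff $F$ is strongly equivalent to $N(F)$;
\item[(c)] $F$ is finitely erasable iff $F$ and $N(F)$ have the same value in
every finite HT-interpretation.
\end{enumerate}
\end{proposition}

The construction has two steps. The first, which takes care of (E2), is
relativization to the active domain, familiar from database theory \cite{ahv95}.
Below, $p$ and $q$ range over the predicate constants of $F$. Let $\act(x)$ be
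the disjunction of all formulas $x=c$ with $c\in c(F)$ and all formulas
$$\exists y_1\cdots y_{j-1}y_{j+1}\cdots y_m\,
p(y_1,\dots,y_{j-1},x,y_{j+1},\dots,y_m),$$
where $m$ is the arity of $p$ and $1\le j\le m$. Let $A(x)$ be
$\neg\neg\act(x)$. This formula has value $0$ on idle elements and $1$ on all
others. By $F^A$ we denote the result of recursively replacing $\forall xG$ in
$F$ with $\forall x(A(x)\rar G)$, and $\exists xG$ with
$\exists x(A(x)\land G)$. By $F^0$ we denote the result of replacing all
equalities in $F^-$ with $\top$, and all atoms of positive arity with $\bot$.
Finally, $F^\circ$ stands for
$$(\exists xA(x)\land F^A)\lor(\neg\exists xA(x)\land F^0).$$

\begin{lemma}\label{lem-rel}
If $F$ satisfies {\rm(E2)} then $F$ and $F^\circ$ are strongly equivalent. If
$F$ satisfies {\rm(E2)} for finite universes then they have the same value in
every finite HT-interpretation.
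\end{lemma}

\begin{proof}
Let $C$ be the set of the elements that are not idle in $(U,H,T)$. If
$C\ne\emptyset$ then $F^\circ$ has the value of $F^A$, which is, by induction,
the value of $F$ in $(C,H,T)$. If $C=\emptyset$ then $F^\circ$ has the value of
$F^0$, which is the value of $F$ in $(\{e\},H,T)$ for any $e\in U$. In both
cases Lemma~\ref{lem-pad} applies.\qed
\end{proof}

The second step uses a universal sentence that recognizes the
HT-interpretations occurring in (E1). Let $D_p(\bx)$ stand for
$p(\bx)\lor\neg p(\bx)$, and $x\in\by$ for $\bigvee_j x=y_j$. By $\One$ we
denote the sentence
$$\bigwedge_p\forall\bx\Bigl(D_p(\bx)\lor
\bigvee_i\Bigl(\,\bigwedge_{c\in c(F)}x_i\ne c\;\land\;
\bigwedge_q\forall\by\,B_{p,i,q}(\bx,\by)\Bigr)\Bigr),$$
where $i$ ranges over the argument positions of $p$, and $B_{p,i,q}(\bx,\by)$
is
$$(x_i\in\by\land q(\by)\rar D_p(\bx))\;\land\;(x_i\in\by\lor D_q(\by)).$$

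\begin{lemma}\label{lem-one}
The value of $\One$ in $(U,H,T)$ is $1$ if $H=T$ or $H=T-d$ for some unnamed
$d$, and $\frac12$ otherwise.
\end{lemma}

\begin{proof}
The value of $D_p(\be)$ is $\frac12$ if $p(\be)\in T\setminus H$, and $1$
otherwise. So the value of $\One$ is at least $\frac12$, and it is $1$ if
$H=T$. Take $p(\be)\in T\setminus H$, and assign $\be$ to $\bx$. The first
conjunctive term of $B_{p,i,q}$ has value $1$ for all $q$ and $\by$ iff $e_i$
occurs in no member of $H$. The second has value $1$ for all $q$ and $\by$ iff
$e_i$ occurs in every member of $T\setminus H$. Together these conditions say
that $H=T-e_i$. Thus $\One$ has value $1$ iff every member of $T\setminus H$
has an unnamed argument $d$ such that $H=T-d$. For $H\ne T$ this is equivalent
to the existence of an unnamed $d$ with $H=T-d$, because such a $d$ occurs in
every member of $T\setminus H$.\qed
\end{proof}

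For any sentence $S$, let $W[S]$ be the prenex form of
\begin{equation}\label{wrap}
\neg\neg F^\circ\land((F^\circ\rar S)\rar S),
\end{equation}
formed after renaming bound variables apart. If $S$ never has value $0$ then a
direct calculation shows that
\begin{equation}\label{wval}
v(W[S])=\begin{cases}
v(F^\circ)&\hbox{if }v(F^\circ)\in\{0,1\},\\
v(S)&\hbox{if }v(F^\circ)=\frac12.
\end{cases}
\end{equation}
We define $N(F)$ as $W[\One]$. It is clear that this sentence has the same
constants as $F$ and can be computed in polynomial time.

Call a sentence \emph{guarded} if $x$ is positively weakly restricted in $G^-$
for each of its subformulas $\forall xG$, and negatively weakly restricted in
$G^-$ for each of its subformulas $\exists xG$. (Bound variables are assumed to
be renamed apart.)

\begin{lemma}\label{lem-guard}
The sentences $F^\circ$ and $\One$ are guarded. For any guarded $S$, the
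sentence $W[S]$ is weakly restricted.
\end{lemma}

\begin{proof}
Each variable bound in $\act(x)$ occurs in the atom that follows its
quantifier. The variable $x$ is restricted in every disjunctive term of
$\act(x)^-$, so that it is negatively weakly restricted in $A(x)^-$ and in
$A(x)^-\land K$, and positively weakly restricted in $A(x)^-\rar K$, for any
quantifier-free $K$. Hence $F^\circ$ is guarded. In $\One$, replacing $p(\bx)$
by $\bot$ turns $D_p(\bx)$, and the disjunction beginning with it, into $\top$.
Replacing $q(\by)$ by $\bot$ turns $B_{p,i,q}$ into $\top$. Hence $\One$ is
guarded.

If $S$ is guarded then so is (\ref{wrap}). For each subformula $QxG$ of
(\ref{wrap}), all occurrences of $x$ in the matrix of $W[S]$ lie in $G^-$. The
quantifier binding $x$ in $W[S]$ is $Q$ if $G^-$ is positive, and the dual of
$Q$ if $G^-$ is negative. In each of the four cases $G^-$ is a witness
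for~$x$.\qed
\end{proof}

\proofof{prop-normal}
(a) Condition (L2) holds by Lemmas~\ref{lem-guard} and~\ref{lem-weak}. The
matrix of $N(F)$ has the form
$$\neg\neg K_1\land((K_2\rar K_3)\rar K_4),$$
where $K_4$ is a copy of $\One^-$. All quantifiers in $\One$ are universal and
strictly positive, so that $\One$ is strongly equivalent to the universal
closure of $K_4$. By Lemma~\ref{lem-one}, if $d$ is unnamed then $K_4$ has
value $1$ in $(U,T-d,T)$ under every assignment, and so does the second
conjunctive term of the matrix. The first term is a negation, and it has value
$1$ whenever $(U,T)$ satisfies it. This proves (L1).

(b) If $F$ is strongly equivalent to $N(F)$ then it is erasable by (a) and
Proposition~\ref{prop-incl}. Conversely, let $F$ be erasable. By
Lemma~\ref{lem-rel} and (\ref{wval}), it is sufficient to check that $\One$ has
value $\frac12$ in $(U,H,T)$ whenever $F$ does. In that case $H\ne T$ and
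$(U,T)\models F$. By (E1), $H$ differs from $T-d$ for every unnamed $d$, and
Lemma~\ref{lem-one} applies.

(c) Repeat the proof of (b) for finite universes.\qed

\medskip
We can now describe the sentences that can be grounded in all finite safe
contexts.

\begin{proposition}\label{prop-finite}
A sentence $F$ is finitely groundable in every finite safe context iff
$\{F\}\cup\Gamma$ and $\{N(F)\}\cup\Gamma$ have the same stable models for
every finite safe context~$\Gamma$.
\end{proposition}

\begin{proof}
Each of the two conditions implies that $F$ and $N(F)$ have the same value in
every finite HT-interpretation. For the first, this follows from
Propositions~\ref{prop-exact} and~\ref{prop-normal}(c). For the second, it
follows from Lemma~\ref{lem-ctx}, after all elements are given names. Thus
under either condition, by Lemma~\ref{lem-gr}, $\gr[F]$ is strongly equivalent
to $\gr[N(F)]$ for every nonempty finite $\bc\supseteq c(F)$. By
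Propositions~\ref{prop-incl} and~\ref{prop-ground}, if $\Gamma$ is a safe
context with $c(\Gamma)\subseteq\bc$ then it follows that
$\gr[\{F\}\cup\Gamma]$ has the same stable models as $\{N(F)\}\cup\Gamma$. So
each condition implies the other.\qed
\end{proof}

\section{Characterizing Safe Sentences}\label{sec:safe}

The method of the previous section also shows exactly what separates safety
from erasability. Consider this strengthening of (E1):
\begin{description}
\item[(E1$^+$)] if $(U,T)\models F$ and $C\subseteq U$ contains all named
elements then $(U,T|C,T)\models F$.
\end{description}

\begin{proposition}\label{prop-safe}
A sentence $F$ is strongly equivalent to a safe sentence in the signature of
$F$ iff it satisfies {\rm(E1$^+$)} and {\rm(E2)}.
\end{proposition}

\begin{proof}
The conditions are necessary by Lemma~\ref{lem-semi} and
Proposition~\ref{prop-incl}. Assume that they hold, and let $\Many$ be the
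sentence
$$\bigwedge_p\forall\bx\Bigl(\,\bigwedge_i\act(x_i)\rar D_p(\bx)\Bigr).$$
Its value in $(U,H,T)$ is at least $\frac12$. Let $C_0$ be the set of the
elements that are named or occur in $H$; these are the elements on which $\act$
has value $1$. If $\Many$ has value $1$ then $T|C_0\subseteq H$, that is,
$H=T|C_0$, and by (E1$^+$) the value of $F$ is not $\frac12$. By
Lemma~\ref{lem-rel} and (\ref{wval}), it follows that $F$ is strongly
equivalent to $W[\Many]$.

The sentence $\Many$ is guarded, for the same reasons as in the proof of
Lemma~\ref{lem-guard}, so that $W[\Many]$ is weakly restricted. The only
strictly positive occurrences of variables in its matrix are in the atoms
$p(\bx)$ in the consequents of the last copy of $\Many^-$. Each $x_i$ is
restricted in the corresponding antecedent, because $\act(x_i)^-$ is a nonempty
disjunction of atomic formulas restricting $x_i$. So $W[\Many]$ is also
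semi-safe.\qed
\end{proof}

Sentence (\ref{pair}) violates (E1$^+$). In fact, it cannot be simulated by a
safe sentence even if we give up strong equivalence and allow auxiliary
symbols. Let $\Pi_m$ be the program
$$p(a_i)\rar p(b_i),\qquad p(b_i)\rar p(a_i)\qquad(1\le i\le m).$$
Call an interpretation \emph{full} if the constants $a_1,b_1,\dots,a_m,b_m$
have pairwise distinct values and $p$ holds for all of them.

\begin{proposition}\label{prop-sep}
For every $m\ge1$, the program $\Pi_m$ together with {\rm(\ref{pair})} has a
full stable model. If $G$ is a semi-safe sentence, in any signature, and
$m>|c(G)|$, then $\{G\}\cup\Pi_m$ has no full stable models.
\end{proposition}

\begin{proof}
Let $U$ consist of $2m$ distinct values of the constants, and let
$T=\{p(e):e\in U\}$. Then $(U,T)$ satisfies $\Pi_m$ and (\ref{pair}). If
$H\subsetneq T$ and $(U,H,T)\models\Pi_m$ then, for some $i$, both $p(a_i)$ and
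$p(b_i)$ have value $\frac12$, so that (\ref{pair}) has value $\frac12$. Hence
$(U,T)$ is stable.

Now let $(U,T)$ be any full model of $\{G\}\cup\Pi_m$. Since $m>|c(G)|$, there
is an $i$ such that neither $a_i$ nor $b_i$ has the same value as a member of
$c(G)$. Let $C$ be $U$ without the values of $a_i$ and $b_i$. Then
$T|C\subsetneq T$, and $(U,T|C,T)$ satisfies $\Pi_m$. By Lemma~\ref{lem-semi}
it satisfies $G$ as well.\qed
\end{proof}

No example of this kind can be found among traditional disjunctive programs.
Let $F$ be a conjunction of universal closures of equality-free rules, each
with a conjunction of literals as its antecedent and a disjunction of atoms as
its consequent. Call a variable of a rule unsafe if it occurs in no positive
literal of the antecedent, and delete from each rule all negative literals and
all atoms of the consequent that contain unsafe variables. The resulting rules
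are safe, and every HT-interpretation satisfying them satisfies $F$. If $F$
satisfies (E2) then the converse is true also: add an idle element to the
universe and assign it to all unsafe variables.

\section{Deciding Erasability}\label{sec:dec}

A sentence is \emph{universal} if it has the form (\ref{prenex}) with all $Q_i$
equal to $\forall$. Every finite set of quantifier-free rules can be written as
a universal sentence.

\begin{proposition}\label{prop-dec}
\begin{enumerate}
\item[(a)] Local safety is {\rm coNP}-complete.
\item[(b)] Erasability is $\Sigma^0_1$-complete, and hence undecidable.
\item[(c)] A universal sentence is erasable iff it is finitely erasable.
Erasability of universal sentences is {\rm coNEXPTIME}-complete. It is
$\Pi^p_2$-complete if arities are bounded by a fixed positive number.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor-univ}
A universal sentence is finitely groundable in every finite safe context iff it
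is erasable, and this property is decidable.
\end{corollary}

The corollary follows from part (c) and Proposition~\ref{prop-exact}.

\proofof{prop-dec}
(a) A violation of (L1) or (L2) remains a violation if we keep in $U$ only $d$
and the values of the terms of $M$, and keep in $H$ and $T$ only the atoms of
$M$ under the one or two assignments involved. So violations can be guessed and
checked in polynomial time. For hardness, let $K$ be a propositional formula.
The sentence $\forall x(K\lor p(x)\lor\neg p(x))$ satisfies (L2), and it
satisfies (L1) iff $K$ is a tautology.

(b) Strong equivalence is recursively enumerable, since it reduces to classical
validity by the translation used in Lemma~\ref{lem-pad}. By
Proposition~\ref{prop-normal}(b), so is erasability. For hardness, let $K$ be
an equality-free sentence that does not contain $q$. We claim that
\begin{equation}\label{hard}
K\land\forall x\,q(x)
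\end{equation}
is erasable iff $K$ is unsatisfiable. If $K$ is unsatisfiable then (\ref{hard})
always has value~$0$. Otherwise, duplicating an element of a model of $K$ gives
a model with an unnamed element $d$, and making $q$ true everywhere gives a
violation of (E1).

(c) Let $F$ be $\forall x_1\cdots x_nM$. If $(U,H,T)\models F$ then
$(V,H|V,T|V)\models F$ for every nonempty $V\subseteq U$ containing the named
elements. So if $F$ is not erasable then, with $d$ as in (E1) or (E2), either
$$(U,T,T)\models F\quad\hbox{and}\quad(U,T-d,T)\not\models F,$$
or
$$(U\setminus\{d\},H,T)\models F\quad\hbox{and}\quad(U,H,T)\not\models F.$$
Choose an assignment under which $M$ fails in the HT-interpretation on the
right. Let $V$ consist of the values of $x_1,\dots,x_n$, the named elements,
$d$, and in the second case one element other than $d$. Restricting everything
to $V$, we get a violation with at most $n+|c(F)|+2$ elements. This proves the
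first assertion. Such a violation can be guessed and checked in exponential
time. If arities are bounded then it has polynomial size, and it can be checked
using one universal quantifier over assignments. This gives the upper bounds.

For the lower bounds, use the prenex form of (\ref{hard}) with a universal $K$.
Satisfiability of equality-free $\exists^*\forall^*$ sentences is
NEXPTIME-complete \cite{lew80}, and their existential variables can be replaced
by constants. With one unary predicate constant $t$ satisfiability is already
$\Sigma^p_2$-hard: a quantified Boolean formula
$\exists u_1\cdots u_k\forall w_1\cdots w_l\,\varphi(\mathbf u,\mathbf w)$ is
true iff
$$\forall x_1\cdots x_l\bigl(t(a)\land\neg t(b)\land
\varphi(t(c_1),\dots,t(c_k),t(x_1),\dots,t(x_l))\bigr)$$
is satisfiable.\qed

\medskip
If a polynomial-time test is preferred, local safety in
Proposition~\ref{prop-normal} can be replaced by a more restrictive condition.
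Require that the sentence be weakly restricted, and impose the semi-safety
condition only on the occurrences of variables that lie outside copies of
$\One^-$ (for the signature of the sentence, up to renaming variables). This
test accepts all safe sentences and all sentences $N(F)$. Everything it accepts
is locally safe: (L2) holds by Lemma~\ref{lem-weak}, and for
$C=U\setminus\{d\}$ the induction in Lemma~\ref{lem-semi} goes through with the
copies of $\One^-$, which have value~$1$, as an additional base case.

\section{Relation to Earlier Work on Safety}

The closest predecessor of this paper is \cite{llp23}. Its definition of safety
extends the one in \cite{llp08} using simplifications due to Cabalar, Pearce
and Valverde \cite{cpv09}. These papers give sufficient conditions for the
correctness of grounding. The idea of refuting stability by cutting predicates
down to named elements, which underlies (E1$^+$), comes from the proof of the
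small predicate property in \cite{llp23}. To our knowledge, the weaker
condition (E1), the converse of the grounding theorem, and the characterizations
in Sections~\ref{sec:normal} and~\ref{sec:safe} are new. Our arguments are
semantic, and we do not generalize the proof-theoretic Proposition~2 of
\cite{llp23}, which concerns derivability in intuitionistic logic with
decidable equality.

Bartholomew and Lee \cite{bl10} extend safety in a different direction, to
formulas with function constants, which are not covered here. Lee and Meng
\cite{lm11} describe the stable models of a semi-safe sentence by finitely many
first-order loop formulas.

Condition (E2) is a version, for the logic of here-and-there, of domain
independence in databases. That property is undecidable \cite{dip69}, but it
has complete decidable subclasses \cite{ahv95}. In particular, Sonenberg and
Topor \cite{st88} show that every domain independent disjunctive database has
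an equivalent allowed one. Propositions~\ref{prop-normal} and~\ref{prop-safe},
and the remark that ends Section~\ref{sec:safe}, are results of this type.
Relativization alone is not enough in our setting, however: sentence
(\ref{choice}) satisfies (E2) and still cannot be grounded. The complexity
bounds for universal sentences are obtained by the same kind of argument as the
bounds for strong equivalence of nonground programs in \cite{eftw05}.

\section{Conclusion}

A sentence without function symbols can be grounded in every safe context
exactly when it passes two tests, each concerned with a single unnamed element.
The sentences that pass them are strictly more expressive than safe sentences
as parts of a program, and they have a decidable syntax up to strong
equivalence. For finite contexts the same criterion is exact for universal
sentences, and for other sentences the same syntax is complete up to
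replacement in those contexts.

We have not characterized the sentences that can be grounded in isolation but
not in every safe context. It would also be interesting to find an exact
criterion for languages with function constants.

\end{document}
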